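# Bayes Risk of Hodges-Type Thresholding Estimates: An Elementary Proof of a Theorem of DasGupta and Johnstone

Claude

*Autonomous unpublished manuscript*

**Abstract.** DasGupta and Johnstone (2014) gave an asymptotic formula for the difference in Bayes risk between a hard thresholding estimate of a normal mean and the MLE. Their priors are smooth, symmetric and of scale $n^{-1/2}$, and an auxiliary function $q$ satisfies certain tail conditions. We prove the formula using only integration by parts and dominated convergence. It suffices that the standardized threshold tend to infinity, that the standardized prior density be even and Lipschitz with finite variance, and that $q$ be ultimately nonzero and $C^1$ with $q'/q$ tending to a finite limit. We also show that under these conditions $q$ is ultimately negative when the variance is one, which corrects a sign in the original hypotheses.

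## 1 Introduction

Hodges' estimate of a normal mean improves on the MLE at zero and pays for it nearby. For iid $N(\theta,1)$ observations $X_1,\dots,X_n$ and a threshold $c_n>0$, the estimate is

$$
S_n=\begin{cases}\bar X_n&\text{if } |\bar X_n|>c_n,\\ 0&\text{if } |\bar X_n|\le c_n.\end{cases}\tag{1.1}
$$

Hodges took $c_n=n^{-1/4}$. We write $\gamma_n=\sqrt n\,c_n$.

To weigh the gain against the loss, give $\theta$ the prior density $\pi_n(\theta)=\sqrt n\,h(\sqrt n\,\theta)$, and consider the difference in Bayes risks

$$
\Delta_n=E(S_n-\theta)^2-E(\bar X_n-\theta)^2 .
$$

DasGupta and Johnstone (2014), cited below as DJ, found that $\Delta_n$ is governed by the functions

$$
q(z)=\int_0^z(t^2-1)h(t)\,dt-h'(z),\qquad w(z)=-\frac{q'(z)}{q(z)}.\tag{1.2}
$$

Their concluding result, Theorem 1.2.10, states that when $\gamma_n\to\infty$, and under assumptions recalled in Section 2,

$$
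\Delta_n=\frac{2\,q(\gamma_n)\,e^{w(\gamma_n)^2/2}}{n}\,(1+o(1)).\tag{1.3}
$$

Their proof first computes the risk function of $S_n$ in closed form. It then integrates that formula against the prior and rearranges the result into a convolution (their Theorem 1.2.9). Finally, it finds the tail of the convolution from three outside results: Landau's theorem on derivatives of regularly varying functions, the uniform convergence theorem for such functions, and a theorem of Berman (1992). We know of no other published proof.

The proof given here needs neither the risk function nor any of those three results. The contributions are the following:

a) We obtain the convolution formula directly from the loss, by differentiating the convolution once (Theorem 1).

b) We deduce (1.3) by one application of dominated convergence, under weaker assumptions than those of DJ and for either sign of $q$ (Theorem 2). Theorems 1 and 2 make up the whole proof.

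c) We show that allowing either sign matters. Under our assumptions, $q$ is ultimately negative whenever $h$ has variance one (Proposition 1). It follows that no density meets all the hypotheses printed in DJ, which ask for positive $q$. The proof of (1.3) does not use this fact, and it covers the sign-corrected statement as well.

d) We apply (1.3) to a Laplace prior and a Student prior.

The function $q$, the convolution formula and the expression (1.3) are due to DJ. Splitting the loss at the threshold is standard; see Abramovich et al. (2006, Section 8). Gaussian integration by parts in risk calculations is familiar from Stein (1981). Our limiting argument is the usual one for the lemma of Breiman (1965), written on a logarithmic scale and for a signed function. Its dominating bound is an elementary form of Potter's bounds, for which see Bingham, Goldie and Teugels (1987). The ratio limit on which it rests is the one studied for distribution tails by Embrechts and Goldie (1980). No result from these sources is assumed below.

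## 2 Comparison of Bayes Risks

Throughout, $\phi$ is the standard normal density, $h$ is a probability density, and $v=\int t^2h(t)\,dt$. We list the assumptions together.

**Assumptions of DJ**

- (1)–(4) The density $h$ is finite, even and $C^2$, with $v<\infty$ and $h'(z)\to0$ as $z\to\infty$.
- (5) For large $z$, $q$ is positive and decreasing.
- (6) The function $\log q$ is absolutely continuous, and for large $z$ it is negative and either concave or convex.
- (7) $\limsup_{z\to\infty}w(z)<\infty$.

Their Theorem 1.2.10 also requires $-\log q$ to be regularly varying at infinity with a nonzero exponent.

**Assumptions used here**

- (A) The density $h$ is even and Lipschitz, and $v<\infty$.
- (B) For large $z$, $q$ is $C^1$ and nonzero, and $w(z)$ has a finite limit $a$ as $z\to\infty$.

Under (A), $h'$ exists almost everywhere, and we set it to zero elsewhere. Then $q$ is odd and bounded.

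*Assumptions (1)–(7) imply (A) and (B).* By (1)–(4), $h'$ is continuous, odd and tends to zero, so it is bounded; also $q$ is $C^1$. For large $z$, the function $w$ is nonnegative by (5), monotone by (6), and bounded above by (7). Hence it converges. The same argument applies if (5)–(7) are imposed on $-q$, since this does not change $w$.

### 2.1 A Global Formula

Put $T=\sqrt n\,\theta$, $Z=\sqrt n(\bar X_n-\theta)$ and $Y=T+Z=\sqrt n\,\bar X_n$. Then $T$ and $Z$ are independent, with densities $h$ and $\phi$.

**Theorem 1** *Under (A), for every $n$ and every $c_n>0$,*

$$
n\Delta_n=E\big[(T^2-Z^2)\,I_{|Y|\le\gamma_n}\big]=2\,(q*\phi)(\gamma_n).\tag{2.1}
$$

*Proof* The two estimates agree unless $|Y|\le\gamma_n$. On that event their losses are $T^2/n$ and $Z^2/n$. This gives the first equality.

Write $q=g-h'$, where $g(z)=\int_0^z(t^2-1)h(t)\,dt$. Since $q$ is bounded, we may differentiate $q*\phi$ under the integral sign. Integrating each term by parts then gives

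$$
(q*\phi)'=g*\phi'-h'*\phi'=g'*\phi-h*\phi''.
$$

There are no boundary terms, because $g$ is bounded and $h$ grows at most linearly. As $\phi''(z)=(z^2-1)\phi(z)$, the last display reads

$$
(q*\phi)'(y)=\int_{-\infty}^{\infty}\big[t^2-(y-t)^2\big]\,h(t)\,\phi(y-t)\,dt.
$$

Now integrate over $|y|\le\gamma_n$. The left side gives $2(q*\phi)(\gamma_n)$, since $q*\phi$ is odd. The right side gives the expectation in (2.1), since $h(t)\phi(y-t)$ is the joint density of $(T,Y)$ and $E(T^2+Z^2)<\infty$. ∎

**Remark** The first equality in (2.1) shows that

$$
-1\le n\Delta_n\le v,\qquad\text{and}\qquad n\Delta_n\to v-1\ \text{ if }\gamma_n\to\infty.\tag{2.2}
$$

Under (1)–(4) we have $q(z)\to(v-1)/2$ as $z\to\infty$, and this limit is zero if $q$ is integrable. So (2.2) contains the remaining assertions (4.49)–(4.51) of DJ's Theorem 1.2.9.

### 2.2 General Smooth Priors

**Theorem 2** *Suppose that (A) and (B) hold and that $\gamma_n\to\infty$. Then*

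$$
\Delta_n=\frac{2\,q(\gamma_n)\,e^{w(\gamma_n)^2/2}}{n}\,(1+o(1)).
$$

*In particular, the conclusion holds with (1)–(7) in place of (A) and (B), whether (5)–(7) are imposed on $q$ or on $-q$. Regular variation is not needed.*

*Proof* By (B), there are $z_0$ and $K$ such that on $[z_0,\infty)$ the function $q$ is $C^1$ and nonzero, and $|w|\le K$. Let $\gamma\ge z_0$. If $\gamma+z\ge z_0$, then

$$
\frac{q(\gamma+z)}{q(\gamma)}=\exp\Big(-\int_0^z w(\gamma+s)\,ds\Big).\tag{2.3}
$$

This is at most $e^{K|z|}$, and for each fixed real $z$ it tends to $e^{-az}$ as $\gamma\to\infty$.

Put $C=\sup|q|/|q(z_0)|\ge1$. If $\gamma+z<z_0$, then $\gamma-z_0<|z|$, and (2.3) applied at the point $z_0$ gives

$$
\Big|\frac{q(\gamma+z)}{q(\gamma)}\Big|\le C\,\frac{q(z_0)}{q(\gamma)}\le Ce^{K(\gamma-z_0)}\le Ce^{K|z|}.
$$

Thus the ratio is bounded in absolute value by $Ce^{K|z|}$ for all $z$, and this bound is integrable against $\phi$. By dominated convergence, as $\gamma\to\infty$,

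$$
\frac{(q*\phi)(\gamma)}{q(\gamma)}=\int_{-\infty}^{\infty}\frac{q(\gamma+z)}{q(\gamma)}\,\phi(z)\,dz\ \longrightarrow\ \int_{-\infty}^{\infty}e^{-az}\phi(z)\,dz=e^{a^2/2}.
$$

Since $w(\gamma_n)\to a$, the theorem follows from (2.1). ∎

This completes the proof of DJ's Theorem 1.2.10. The rest of the article examines what the formula says.

### 2.3 Sign of the Bayes Risk Difference

If $v\ne1$ and $\gamma_n\to\infty$, then (2.2) already gives the order and the ultimate sign of $\Delta_n$. Theorem 2 is therefore of most interest when $v=1$. In that case only one sign can occur.

**Proposition 1** *Suppose that (A) and (B) hold and that $v=1$. Then $q$ is ultimately negative. Consequently, if $\gamma_n\to\infty$, then $S_n$ has a smaller Bayes risk than the MLE for all large $n$.*

*Proof* Take any sequence $\gamma_n\to\infty$, and let $z_0$ and $K$ be as above. The function $q$ has constant sign on $[z_0,\infty)$; suppose it is positive. By (2.3), $q(\gamma)\ge q(z_0)e^{-K(\gamma-z_0)}$ for $\gamma\ge z_0$. Theorem 2 then gives $n\Delta_n\ge c\,e^{-K\gamma_n}$ for some $c>0$ and all large $n$.

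On the other hand, $E(T^2-Z^2)=0$. Also, $|T|<|Z|$ and $|Y|>\gamma_n$ together imply $|Z|>\gamma_n/2$. Hence, by (2.1),

$$
n\Delta_n=E\big[(Z^2-T^2)\,I_{|Y|>\gamma_n}\big]\le E\big[Z^2I_{|Z|>\gamma_n/2}\big]=O\big(\gamma_ne^{-\gamma_n^2/8}\big).
$$

This contradicts the lower bound, so $q$ is ultimately negative. The last assertion follows from Theorem 2. ∎

**Remark** Under (5) and (6), $-\log q$ is ultimately positive and increasing. If it had a finite limit, its exponent of regular variation would be zero. A nonzero exponent therefore forces $q\to0$, that is, $v=1$, and Proposition 1 then contradicts (5). So the hypotheses of DJ's Theorem 1.2.10, as printed, cannot all hold.

The natural correction is to impose the tail conditions on $-q$. This agrees with the negative sign in DJ's own Laplace calculation. Theorem 2 includes the corrected statement, and the next two examples show that its assumptions can be met with $v=1$. In both we take $\gamma_n\to\infty$.

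**Example 1** Let $h(t)=2^{-1/2}e^{-\sqrt2|t|}$, the Laplace density of variance one. It is not $C^2$, but it satisfies (A). For $z>0$,

$$
q(z)=\Big(1-\frac z{\sqrt2}-\frac{z^2}2\Big)e^{-\sqrt2z},
$$

so (B) holds with $a=\sqrt2$. Theorem 2 gives

$$
\Delta_n=-\frac{e\,\gamma_n^2\,e^{-\sqrt2\gamma_n}}{n}\,(1+o(1)).
$$

Together with (2.2) for the other scales, this is Corollary 1.2.8 of DJ. They derive it from a separate calculation with parabolic cylinder and confluent hypergeometric functions.

**Example 2** Let $h(t)=2/\{\pi(1+t^2)^2\}$, the Student density with three degrees of freedom scaled to variance one. Then

$$
q(z)=-\frac{2z}{\pi(1+z^2)}+\frac{8z}{\pi(1+z^2)^3}.
$$

Here (A) holds, and since $q$ is a nonzero rational function, (B) holds with $a=0$. Theorem 2 gives

$$
\Delta_n=-\frac{4}{\pi n\gamma_n}\,(1+o(1)).
$$

For Hodges' threshold $c_n=n^{-1/4}$, this is $\Delta_n\sim-(4/\pi)\,n^{-5/4}$. The function $-\log|q|$ is slowly varying, so this prior lies outside even the sign-corrected hypotheses of DJ.
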